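\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,a4wide,hyperref}
\usepackage{times}

\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Recovering necessity from derived operators:\\ undecidability below KD4 and KTB, and seven tests above S4}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The operators for unknown truths and false beliefs together define necessity, although in general neither does so alone. We ask which finite sets of modally definable operators define necessity, the Boolean connectives being always available. We prove that this is undecidable for every classical modal logic contained in ${\bf KD4}$ or in ${\bf KTB}$. This covers the classes of all neighborhood models, of monotone models, of filters and of Kripke models. For logics contained in ${\bf K4}$, operators of modal depth two suffice for undecidability, and for the normal ones among them so does a single unary operator. For normal extensions of ${\bf S4}$ we give a complete criterion: there are seven small models such that a set of operators defines necessity exactly when it passes a simple test on each of them whose frame validates the logic. Consequently, among the fifteen logics of the modal cube, the problem is decidable precisely for ${\bf S4}$ and the six logics containing the axiom $5$.
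\end{abstract}

\noindent Keywords: unknown truths, false beliefs, definability of necessity, expressivity, neighborhood semantics, functional completeness, undecidability

\section{Introduction}

This paper is about recovering necessity from operators that were defined by means of it. Read $\Box$ as knowledge or belief. Then $\bullet\phi=\phi\land\neg\Box\phi$ says that $\phi$ is an {\em unknown truth}, and $W\phi=\Box\phi\land\neg\phi$ says that $\phi$ is a {\em false belief}. Each operator discards part of the information carried by $\Box$. Fan~\cite[Sec.~3]{Fan} shows that over the usual classes of neighborhood models neither of them is as expressive as $\Box$, whereas the two together are. Which other operators could take the place of $\bullet$ in this result? More generally, which sets of operators lose no information?

This question comes up whenever a new primitive modality is proposed, since its answer tells us whether we have a new language or a new notation for the old one. Montgomery and Routley~\cite{MR} based reflexive modal logics on contingency, and Cresswell~\cite{Cresswell} investigated when contingency defines necessity without reflexivity. The operator $\bullet$ was studied by Marcos~\cite{Marcos} and $W$ by Steinsvold~\cite{Steinsvold}, and their neighborhood semantics is due to Gilbert and Venturi~\cite{GV}. Ding and Yang~\cite{DY} have recently developed a general theory of such bundled modalities.

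For arbitrary operators, the question is a case of the {\em functional completeness problem}. Post~\cite{Post} solved this problem for classical propositional logic, and Kuznetsov and Ra\c{t}\u{a} took it up for modal logics in the 1970s; see the survey~\cite{BCGM}. It is decidable for locally tabular logics such as ${\bf S5}$. Ra\c{t}\u{a}~\cite{Rata} proved that in ${\bf S4}$ one cannot decide whether a given formula is a composition of other given formulas. There the target formula is part of the input, so that result does not settle whether $\Box$ is definable. We know of no earlier solution of our problem for ${\bf E}$, ${\bf K}$, ${\bf KT}$, ${\bf K4}$ or ${\bf S4}$.

We solve it for these logics and for the whole modal cube. As in the literature on $\bullet$ and $W$, the Boolean connectives are always available. The main results are the following.
\begin{enumerate}
\item For every classical modal logic contained in ${\bf KD4}$ or in ${\bf KTB}$, it is undecidable whether a given operator defines $\Box$, and also whether it does so together with $W$ (Thm.~\ref{thm.undecidable}). Hence the unrestricted functional completeness problem is undecidable for these logics too.
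\item For logics contained in ${\bf K4}$, undecidability already holds for sets of operators of modal depth two and, if the logic is normal, for a single unary operator (Thm.~\ref{thm.k4}). For logics with finitely many axioms of depth at most one, such as ${\bf E}$ and ${\bf K}$, depth one is decidable (Prop.~\ref{prop.depthone}).
\item In a normal extension of ${\bf S4}$, every failure to define $\Box$ shows up on one of seven fixed models, each with at most five points (Thm.~\ref{thm.s4}). The operators may have any arity and depth, and the logic need not be complete or decidable.
\end{enumerate}
Thus for knowledge in the sense of ${\bf S4}$ there is a criterion as finite as Post's. If we drop introspection, or weaken factivity to consistency, there is no algorithm at all.

The undecidability proofs use an operator that reveals $\Diamond p$ at a point only when one of the rules of a machine is violated there. If the machine halts, finitely many instances of its rules are inconsistent, and so $\Diamond p$ is revealed everywhere. The work lies in the converse, especially on serial frames, where there are no nontrivial variable-free formulas with which to locate a computation.

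Sec.~\ref{sec.syntax} fixes the terminology, and Sec.~\ref{sec.depthone} treats operators of depth one. Sec.~\ref{sec.undecidable} contains the undecidability results. Sec.~\ref{sec.s4} proves the criterion for extensions of ${\bf S4}$ and classifies the modal cube. Sec.~\ref{sec.conclusion} lists some remaining questions.

\section{Syntax and Semantics}\label{sec.syntax}

We fix a countably infinite set of propositional variables.

\begin{definition}[Languages]
The language $\La(\Box)$ is given by
$$\phi::=p\mid\top\mid\neg\phi\mid\phi\land\phi\mid\Box\phi,$$
and $\Diamond$ abbreviates $\neg\Box\neg$. An {\em operator} is a formula $\delta(x_1,\dots,x_n)$ of $\La(\Box)$. For a set $\Phi$ of operators, $\La(\Phi)$ is the least set of formulas that contains the variables and $\top$, is closed under $\neg$ and $\land$, and contains $\delta(t_1,\dots,t_n)$ whenever $\delta\in\Phi$ and $t_1,\dots,t_n\in\La(\Phi)$. A {\em simple instance} of $\Phi$ is a formula $\delta(b_1,\dots,b_n)$ with $\delta\in\Phi$ and $b_1,\dots,b_n\in\{\bot,p,\neg p,\top\}$.
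\end{definition}

\begin{definition}[Frames]
A {\em neighborhood frame} is a pair $\lr{S,N}$ with $S\neq\emptyset$ and $N:S\to\mathcal{P}(\mathcal{P}(S))$. Under a valuation, $\Box\phi$ holds at $s$ iff the set of points satisfying $\phi$ belongs to $N(s)$. A {\em Kripke frame} $\lr{S,R}$ is identified with the neighborhood frame in which $N(s)=\{X\mid R(s)\subseteq X\}$. We say that $s$ {\em sees} the points of $R(s)$.
\end{definition}

On a frame, every formula $\psi(x_1,\dots,x_n)$ determines an operation on sets of points, written $\psi(X_1,\dots,X_n)$. We freely use the standard preservation properties of generated subframes, disjoint unions and p-morphisms of Kripke frames~\cite{CZ}.

By a {\em logic} we mean a classical modal logic: a set of formulas containing the tautologies and closed under modus ponens, substitution, and the rule that infers $\Box\phi\lra\Box\psi$ from $\phi\lra\psi$. The least logic is ${\bf E}$, and normal logics have their usual names. An {\em ${\bf L}$-frame} is a frame validating ${\bf L}$. Kripke frames have all the neighborhood properties $(m)$, $(c)$, $(n)$, $(r)$ of~\cite{Fan}, so the logic of any combination of these properties is contained in ${\bf K}$.

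\begin{definition}[Definability]
$\Phi$ {\em defines $\Box$ in ${\bf L}$} if $\Box p\lra t\in{\bf L}$ for some $t\in\La(\Phi)$. The problem $\Def({\bf L})$ asks whether a given finite set $\Phi$ defines $\Box$ in ${\bf L}$.
\end{definition}

We may replace $\Box p$ by $\Diamond p$ here, and we may assume that $p$ is the only variable of $t$. If ${\bf L}$ is the logic of a class of frames, the definition says that $\La(\Phi)$ and $\La(\Box)$ are equally expressive over the models on those frames. A finite set of operators can always be merged into one: for a new variable $r$, the operator $(r\land\delta_1)\lor(\neg r\land\delta_2)$ is interdefinable with $\{\delta_1,\delta_2\}$.

A {\em $\Phi$-algebra} on a frame is a Boolean algebra of sets of points that is closed under the operations in $\Phi$. The following is immediate.

\begin{fact}\label{fact.algebra}
If $\Phi$ defines $\Box$ in ${\bf L}$, then every $\Phi$-algebra on an ${\bf L}$-frame is closed under $\Diamond$.
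\end{fact}

\section{Operators of depth one}\label{sec.depthone}

The operators $\bullet$, $W$ and contingency have modal depth one. For operators of this kind, and logics with axioms of this kind, nesting never helps.

\begin{proposition}\label{prop.depthone}
Let $\Gamma$ and $\Phi$ be finite sets of formulas of modal depth at most one, and let ${\bf L}$ be the least logic containing $\Gamma$. Then $\Phi$ defines $\Box$ in ${\bf L}$ iff $\Box p$ is equivalent in ${\bf L}$ to a Boolean combination of $p$ and simple instances of $\Phi$. This is decidable from $\Gamma$ and $\Phi$.
\end{proposition}

\begin{proof}
A {\em type} is a truth assignment to $p,\Box\bot,\Box p,\Box\neg p,\Box\top$. It evaluates every formula in $p$ of depth at most one, once the argument of each box is replaced by the equivalent member of $\{\bot,p,\neg p,\top\}$. Call a type {\em admissible} if it verifies all simple instances of $\Gamma$.

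Suppose that any two admissible types that agree on $p$ and on the simple instances of $\Phi$ also agree on $\Box p$. Then for some Boolean combination $t$ of these formulas, $\Box p\lra t$ holds in all admissible types, and hence belongs to ${\bf L}$. The supposition is decidable, so it remains to show that $\Phi$ does not define $\Box$ when it fails, say for $\tau$ and $\tau'$.

Take three points $w,w',v$. Give $p$ its value under $\tau$ at $w$ and $w'$, and the opposite value at $v$. For a set $X$, let $b_X\in\{\bot,p,\neg p,\top\}$ be the formula that agrees with $X$ on $\{w,v\}$, and put $X\in N(w)$ iff $\tau\vDash\Box b_X$. Then for every $\theta$ of depth at most one,
$$w\in\theta(X_1,\dots,X_n)\quad\text{iff}\quad\tau\vDash\theta(b_{X_1},\dots,b_{X_n}).$$
Define $N(w')$ in the same way from $\tau'$ and $\{w',v\}$. Define $N(v)$ from $\tau$, taking $b_X=\top$ if $v\in X$ and $b_X=\bot$ otherwise. The corresponding equivalences hold at $w'$ and $v$. Hence the frame validates $\Gamma$, and the sets that do not separate $w$ from $w'$ form a $\Phi$-algebra. This algebra contains the extension of $p$ but not that of $\Box p$, so Fact~\ref{fact.algebra} applies.
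\end{proof}

\section{Undecidability}\label{sec.undecidable}

We first describe a scheme that turns a machine into a set of operators. We then apply it to three kinds of frames.

\subsection{From machines to operators}

A {\em two-counter machine} $M$ has states $0,\dots,h$. Each state $q\neq h$ carries one instruction, which concerns one of the counters. It is either ``add $1$ and go to $q'$'' or ``if the counter is positive, subtract $1$ and go to $q'$; otherwise go to $q''$''. A configuration is a triple of a state and two numbers. The {\em run} starts from $(0,0,0)$, and $M$ {\em halts} if the run reaches state $h$. Halting is undecidable~\cite{Minsky}.

The scheme depends on two formulas $D(p,x)$ and $Q(p,x)$, to be chosen later. We suppress the parameter $p$ and write $D\psi$ and $Q\psi$. For $j\geq0$, $i\in\{0,1,2\}$ and each state $q$, put
\[
\begin{array}{lll}
\epsilon_j=D^j\top\land\neg D^{j+1}\top,&\quad&\chi_i=D\epsilon_i\land\neg\epsilon_{i+1}\land\neg D\epsilon_{i+1},\\[2pt]
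\alpha_i=\chi_i\land\neg D\chi_i,&&\nu_i(x)=D(x\land\chi_i)\land\neg DD(x\land\chi_i),\\[2pt]
\sigma_i(x)=\chi_i\land\nu_i(x),&&\kappa_q(x,y)=\nu_0(\sigma_0^q(\alpha_0))\land\nu_1(x)\land\nu_2(y),
\end{array}
\]
and $H_q(x,y)=Q\kappa_q(x,y)$. Superscripts on $D$ and $\sigma_i$ denote iteration, and $\sigma_i^n(\alpha_i)$ will represent the number $n$. Let $\gamma(x,y)$ be the conjunction of $H_0(\alpha_1,\alpha_2)$, of $\neg H_h(x,y)$, and of the following formulas for each state $q\neq h$.
\[
\begin{array}{|l|l|}
\hline
\text{Instruction at }q&\text{Conjuncts}\\
\hline
\text{add to counter 1}&H_q(x,y)\to H_{q'}(\sigma_1(x),y)\\
\text{add to counter 2}&H_q(x,y)\to H_{q'}(x,\sigma_2(y))\\
\text{subtract from counter 1}&H_q(\sigma_1(x),y)\to H_{q'}(x,y),\quad H_q(\alpha_1,y)\to H_{q''}(\alpha_1,y)\\
\text{subtract from counter 2}&H_q(x,\sigma_2(y))\to H_{q'}(x,y),\quad H_q(x,\alpha_2)\to H_{q''}(x,\alpha_2)\\
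\hline
\end{array}
\]
Finally, put $\gamma_{mn}=\gamma(\sigma_1^m(\alpha_1),\sigma_2^n(\alpha_2))$ and
$$\delta(p,x,y)=\neg(p\lra\Diamond p)\land\neg\gamma(x,y),\qquad\Phi_M=\{\alpha_1,\alpha_2,\sigma_1,\sigma_2,\delta\}.$$
The parameter $p$ counts as an argument of each of these operators, so any formula may be substituted for it.

The halting case does not depend on the choice of $D$ and $Q$.

\begin{lemma}\label{lem.halts}
If $M$ halts, then $\bigvee_{m,n\leq k}\neg\gamma_{mn}$ is an instance of a tautology for some $k$, and $\Phi_M$ defines $\Box$ in every logic.
\end{lemma}

\begin{proof}
Let $k$ bound the counters during the run. By induction along the run, $\bigwedge_{m,n\leq k}\gamma_{mn}$ propositionally implies $H_q(\sigma_1^m(\alpha_1),\sigma_2^n(\alpha_2))$ for each configuration $(q,m,n)$ that occurs. For the last configuration it also implies the negation of this formula. This proves the first claim. Hence $t=\bigvee_{m,n\leq k}\delta(p,\sigma_1^m(\alpha_1),\sigma_2^n(\alpha_2))$ is propositionally equivalent to $\neg(p\lra\Diamond p)$. So $\Diamond p$ is equivalent to $\neg(p\lra t)\in\La(\Phi_M)$.
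\end{proof}

For the other case, we record the run in a transitive frame $G$.\footnote{This frame is a variant of the standard encodings of two-counter machines in transitive frames, used in particular by Chagrov; see~\cite[Ch.~16]{CZ}.} Its points and their successors are as follows.
\[
\begin{array}{|l|l|}
\hline
\text{Point}&\text{Successors}\\
\hline
d_j\quad(0\leq j\leq3)&d_l\text{ for }l<j\\
e&e\\
a^i_n\quad(0\leq i\leq2,\ n\geq0)&e,\ d_0,\dots,d_i,\text{ and }a^i_l\text{ for }l<n\\
c_{n_0n_1n_2}\quad((n_0,n_1,n_2)\text{ occurs in the run})&e,\ d_0,\dots,d_3,\text{ and }a^i_l\text{ for }i\leq2,\ l\leq n_i\\
\hline
\end{array}
\]

\begin{lemma}\label{lem.run}
Suppose that $M$ does not halt, and take a nonempty family of valuations on $G$. Read $D$ as the diamond of $G$, and read $Q\psi$ as ``under some valuation of the family, $\psi$ holds somewhere in $G$''. Then $\gamma(x,y)$ is true.
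\end{lemma}

\begin{proof}
All points other than the $d_j$ see $e$, so $\epsilon_j$ defines $\{d_j\}$ for $j\leq3$. Hence $\chi_i$ defines $\{a^i_n\mid n\geq0\}$ and $\alpha_i$ defines $\{a^i_0\}$.

For $X\subseteq G$, let $|X|_i$ be the least $n$ with $a^i_n\in X$. If there is no such $n$, then $\nu_i(X)=\sigma_i(X)=\emptyset$. If $|X|_i=n$, then $\nu_i(X)$ consists of $a^i_{n+1}$ and the points $c_{n_0n_1n_2}$ with $n_i=n$, and so $\sigma_i(X)=\{a^i_{n+1}\}$. Therefore $\kappa_q(X,Y)\neq\emptyset$ iff $(q,|X|_1,|Y|_2)$ is defined and occurs in the run.

For a single valuation, the conjuncts of $\gamma$ thus hold because the run contains $(0,0,0)$, avoids $h$, and follows the instructions. Each conjunct is an $H$-formula, the negation of one, or an implication between two of them. So it remains true for a nonempty family.
\end{proof}

\subsection{Transitive frames}

The simplest application of the scheme gives the strongest restrictions on the operators.

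\begin{theorem}\label{thm.k4}
Let ${\bf L}$ be a logic contained in ${\bf K4}$.
\begin{enumerate}
\item $\Def({\bf L})$ is undecidable even for sets of operators of modal depth at most two.
\item If ${\bf L}$ is normal, then $\Def({\bf L})$ is undecidable even for a single unary operator.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $Dx=Qx=\Diamond(x\land\Diamond\top)$. Add to $G$ two points $u,v$ without successors and two points $w,w'$. Let every point of $G$ also see $u$, and put
$$R(w)=G\cup\{u,v,w\},\qquad R(w')=G\cup\{u,w'\}.$$
The resulting frame is transitive. Let $A$ be the algebra of all sets that do not separate $w$ from $w'$. It contains $\Diamond\top$ and is closed under $D$, since $D$ ignores $u$ and $v$. It is not closed under $\Diamond$, since $\Diamond\{v\}=\{w\}$.

On $G$, the operator $D$ acts as the diamond of $G$. Each $\nu_i(x)$ fails at the reflexive points $w$ and $w'$. So $H_q(x,y)$ holds at either of them iff $\kappa_q(x,y)$ holds somewhere in $G$. By Lemma~\ref{lem.run},
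\begin{equation}\label{eq.gamma}
\text{if $M$ does not halt, then $\gamma(x,y)$ holds at $w$ and $w'$ under every valuation.}
\end{equation}

For item 1, note that $\gamma$ is built from $x,y,\top$ by Boolean connectives and $D$. List the formulas $D\psi_1,\dots,D\psi_l$ that occur in this construction, and take new variables $z_0,\dots,z_l$. Obtain $\psi_j'$ and $\gamma'$ from $\psi_j$ and $\gamma$ by replacing each outermost $D\psi_i$ by $z_i$. Put
$$\theta=(z_0\lra\Diamond\top)\land\bigwedge_{j=1}^l\bigl(z_j\lra\Diamond(\psi_j'\land z_0)\bigr),\qquad\delta'=\Diamond p\land(\Box\theta\lra\Box\top)\land\neg\gamma'.$$
The operators in $\Phi=\{\Diamond\top,D,\delta'\}$ have depth at most two.

Substituting $\Diamond\top$ for $z_0$ and $D\psi_j$ for $z_j$ turns $\theta$ into an instance of a tautology. It therefore turns $\delta'$ into a formula equivalent in ${\bf E}$ to $\Diamond p\land\neg\gamma(x,y)$. If $M$ halts, then $\Diamond p$ is equivalent to a disjunction of formulas $\Diamond p\land\neg\gamma_{mn}$ by Lemma~\ref{lem.halts}, so $\Phi$ defines $\Box$.

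Suppose that $M$ does not halt, and let $s\in\{w,w'\}$. If $\Box\theta$ holds at $s$, then by induction each $z_j$ agrees with $D\psi_j$ on the generated subframe $R(s)$, which contains $s$. So $\gamma'$ holds at $s$ by~(\ref{eq.gamma}). Hence $\delta'$ always fails at $w$ and $w'$. Thus $A$ is a $\Phi$-algebra, and $\Phi$ does not define $\Box$ in ${\bf L}$.

\medskip

For item 2, put
$$\rho(x)=\Diamond(x\land\Box\bot)\land\neg\gamma(x,x),\qquad\delta^*(x)=\Box\bot\lor\neg(Dx\lra\rho(x)).$$
If $M$ does not halt, then $A$ is closed under $\delta^*$ by~(\ref{eq.gamma}), so $\delta^*$ does not define $\Box$ in ${\bf L}$. Suppose that $M$ halts. In ${\bf K}$ we can successively define
$$\Box\bot\lra\delta^*(\bot),\qquad Dx\lra\Diamond\top\land\delta^*(x\land\Diamond\top),\qquad\rho(x)\lra\Diamond\top\land\neg(\delta^*(x)\lra Dx).$$
Hence we can also define $t_{mn}=(p\land\Box\bot)\lor\sigma_1^m(\alpha_1)\lor\sigma_2^n(\alpha_2)$. Its three disjuncts imply $\Box\bot$, $\chi_1$ and $\chi_2$, respectively, and these are pairwise incompatible in ${\bf K}$. In $\gamma(x,y)$, the variable $x$ occurs only within $x\land\chi_1$, and $y$ only within $y\land\chi_2$. So $\rho(t_{mn})$ is equivalent to $\Diamond(p\land\Box\bot)\land\neg\gamma_{mn}$. By Lemma~\ref{lem.halts}, $\Diamond(p\land\Box\bot)$ is definable from $\delta^*$. Finally, $\Diamond p$ is equivalent in ${\bf K}$ to $Dp\lor\Diamond(p\land\Box\bot)$.
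\end{proof}

\subsection{Reflexive symmetric frames}

On reflexive frames, the copy of $G$ has to be located by means of $p$. We build a graph in which this succeeds for {\em every} value of $p$ for which $\Diamond p$ separates two designated points.\footnote{Reflexive symmetric graphs in which distinguished points can be recovered from arbitrary sets are used for a different purpose in~\cite{KKMS}.} Put
\[
\begin{array}{lll}
\iota=\Box\Box\Diamond p,&\quad&\lambda_n=\Diamond^n\iota\land\neg\Diamond^{n-1}\iota\quad(n=2,3,4),\\[2pt]
\mu=\lambda_3\land\Diamond\lambda_4,&&\zeta=\lambda_2\land\neg\Diamond(\lambda_3\land\neg\mu),\\[2pt]
\mu_1=\mu\land\Diamond\zeta,&&\mu_2=\mu\land\Diamond\mu_1\land\neg\mu_1,\\[2pt]
\mu_3=\mu\land\neg\Diamond\mu_1,&&\pi_j=\lambda_4\land\Diamond\mu_j\quad(j=1,2,3),
\end{array}
\]
and take
$$Dx=\pi_1\land\Diamond(\pi_2\land\Diamond(\pi_3\land\Diamond(\pi_1\land x))),\qquad Qx=\Diamond^3(\pi_1\land x).$$

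\begin{proposition}\label{prop.ktb}
With these $D$ and $Q$, if $M$ does not halt, then $\Phi_M\cup\{W\}$ does not define $\Box$ in ${\bf KTB}$.
\end{proposition}

\begin{proof}
We describe an undirected graph with a loop at every point. Let $S_1$ be the set of points of $G$. Whenever $g$ sees $g'$ in $G$, join $g$ to $g'$ by a path with two new inner points. Put the inner point next to $g$ into $S_2$, and the other into $S_3$. Add eight points $r,v,w,w',z,u_1,u_2,u_3$ with the edges
$$rv,\quad vw,\quad vz,\quad ww',\quad zu_1,\quad u_1u_2,\quad wu_j,\quad w'u_j\qquad(j=1,2,3).$$
Finally, join $u_j$ to every point of $S_j$.

We have $R(w)=R(w')\cup\{v\}$. All points are within distance $2$ of $w$. All points are within distance $2$ of $w'$ except $r$, which is at distance $3$. Let $A$ be the algebra of all sets that do not separate $w$ from $w'$. Then $\{v\}\in A$ and $\Diamond\{v\}\notin A$. We show that $A$ is closed under $\Phi_M\cup\{W\}$.

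The operator $W$ is false at all reflexive points. At $w$ and $w'$, both $\Diamond^3\psi$ and $\Diamond^4\psi$ say that $\psi$ holds somewhere. So under any valuation $\lambda_4$ fails at these two points, and with it every $D\psi$, $\alpha_i$ and $\sigma_i(x)$. For the same reason, $\gamma$ has the same value at $w$ and $w'$. Hence $\delta$ can separate them only if $\Diamond p$ does.

Suppose then that $\Diamond p$ separates them. This means that $p$ holds at $v$ and $\Diamond p$ fails at $w'$. So $\iota$ fails at every point other than $r$. It holds at $r$, because every point within distance $2$ of $r$ sees $v$. From $\iota=\{r\}$ we compute
$$\lambda_2=\{w,z\},\quad\lambda_3=\{w',u_1,u_2,u_3\},\quad\lambda_4=S_1\cup S_2\cup S_3,\quad\mu=\{u_1,u_2,u_3\},$$
and then $\zeta=\{z\}$, $\mu_j=\{u_j\}$ and $\pi_j=S_j$. Thus $D$ acts on $S_1$ as the diamond of $G$, and at $w$ and $w'$ the formula $Q\psi$ says that $\psi$ holds somewhere in $S_1$. By Lemma~\ref{lem.run}, $\gamma$ holds at both points, so $\delta$ fails at both.
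\end{proof}

\subsection{Serial transitive frames}

In this part we take
$$Dx=Qx=\Diamond(x\land\Diamond p).$$
Call $u$ a {\em top} of a set $X$ if $u\in X\setminus\Diamond X$. Tops are irreflexive. We will place a copy of $G$ below every irreflexive point, so that every top of $p$ locates a copy of the run. The difficulty is that a nonempty set need not have a top. To meet it, we pair each reflexive point of the construction with a twin that $\La(\Phi_M)$ cannot distinguish from it. This will force the sets definable in $\La(\Phi_M)$ to have enough tops.

We first generate a tree whose nodes are labelled reflexive or irreflexive. The root $g_0$ is reflexive. The children of an irreflexive node $u$ are the points of a new copy $G_u$ of $G$, with the copy of $e$ reflexive and the others irreflexive. A reflexive node $g$ has two children, an irreflexive $g^-$ and a reflexive $g^*$. Let $T(s)$ consist of $s$ and all its descendants.

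Add one more point $z$, which sees only itself. For each node $s$, define a set $Y_s$ by recursion:
\[
\begin{array}{l}
Y_{g_0}=\{z\},\qquad Y_{g^-}=Y_g,\qquad Y_{g^*}=Y_g\cup T(g^-),\\[2pt]
Y_s=Y_u\cup\{u\}\cup\{s'\in G_u\mid s'\neq s\text{ and }s\text{ sees }s'\text{ in }G_u\}\qquad\text{for }s\in G_u.
\end{array}
\]
Put $R(s)=Y_s$ for irreflexive $s$, and $R(s)=Y_s\cup\{s\}$ for reflexive $s$. Induction along the tree shows that $Y_s\cap T(s)=\emptyset$, so the labels are accurate. It also shows that
\begin{equation}\label{eq.tree}
Y_u\cup\{u\}\subseteq Y_s\subseteq Y_u\cup T(u)\qquad\text{for irreflexive $u$ and }s\in T(u)\setminus\{u\}.
\end{equation}
A further induction shows that each $Y_s$ is closed under successors; for $Y_{g^*}$, use~(\ref{eq.tree}) with $u=g^-$. So the frame is transitive. It is serial since every point sees $z$.

The next lemma says that the formulas of the scheme find exactly the intended copies of $G$.

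\begin{lemma}\label{lem.copies}
Take any valuation on this frame, and let $P$ be the extension of $p$.
\begin{enumerate}
\item If $u$ is a top of $P$, then $G_u\subseteq\Diamond P$, and $D$ acts on $G_u$ as the diamond of $G$.
\item Every point satisfying $\kappa_q(x,y)$ is a point $c_{n_0n_1n_2}$ of $G_u$ for some top $u$ of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C=\Diamond P$. Then $D$ quantifies over the successors in $C$, and any point that sees a point of $C$ is in $C$. If $u$ is a top of $P$, then $C$ includes $G_u$ and is disjoint from $Y_u\cup\{u\}$. This proves item 1.

For item 2, let $s$ satisfy $\kappa_q(x,y)$. For each $i\leq2$, the conjunct with $\nu_i$ gives a successor $s_i\in C$ of $s$ that satisfies $\chi_i$ and is {\em immediate}, meaning that no successor of $s$ sees it. Since $\chi_0$ and $\chi_1$ are incompatible, $s$ has at least two immediate successors.

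A reflexive point has no immediate successor. A point $g^-$ has exactly one if $g$ is a copy of $e$, and none if $g=g_0$. It also has none if $g=f^*$: every point of $Y_f$ is seen by $f^-$, and every point of $T(f^-)$ is seen by itself or by its children. The copies of $d_j$ and $a^i_n$ have exactly one. So $s$ is a point $c_{n_0n_1n_2}$ of some $G_u$. We use the names from $G$ for this copy. Each $s_i$ is one of $a^0_{n_0},a^1_{n_1},a^2_{n_2},d_3$. Thus the $s_i$ all see $d_0$, none of them sees $d_3$, and they see the same points outside $G_u$.

The point $s_1$ sees some $r\in C$ that satisfies $\epsilon_1$, and $s_0$ does not see $r$. So $r\in G_u\setminus\{d_0\}$. Also $r\neq e$, because a reflexive point of $C$ satisfies every $D^n\top$. Hence $r$ sees $d_0$, which sees $u$. As $D^2\top$ fails at $r$, we obtain $u\notin C$. Consequently $R(s)\cap C\subseteq G_u$.

Next, $e\in C$. Otherwise $s_0$ would see only finitely many points of $C$, all irreflexive, and would satisfy some $\epsilon_n$. But $\chi_0$ is incompatible with $\epsilon_0$ and with $\epsilon_1$, and for $n\geq2$ the formula $\epsilon_n$ implies $D\epsilon_1$ by transitivity. Since $e\in C$, no $a^i_n$ satisfies $\epsilon_2$, and neither does $e$. The point satisfying $\epsilon_2$ that $s_2$ sees is therefore one of $d_0,d_1,d_2$. It must be $d_2$, and $d_1,d_0\in C$. So $P$ meets $R(d_0)=Y_u\cup\{u\}$. As $u\notin C$, it follows that $u$ is a top of $P$.
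\end{proof}

Now let $p$ be true exactly on $T(g_0^-)$, and let all other variables be false everywhere. Write $[t]$ for the extension of a formula $t$ under this valuation. Call $t$ {\em balanced} if it has the same value at $g$ and $g^*$ for every reflexive node $g$.

\begin{lemma}\label{lem.tops}
Let $t\in\La(\Box)$ be balanced, and let $u$ be irreflexive. If $[t]$ meets $T(u)$ and misses $Y_u$, then $T(u)$ contains a top of $[t]$.
\end{lemma}

\begin{proof}
Let $\Sigma$ consist of the subformulas of $t$ and their negations, and let $\Sigma(Y)$ be the set of members of $\Sigma$ that hold somewhere in $Y$. We begin with an observation.
\begin{itemize}
\item[$(\dagger)$] Let the points of a set $Z$ agree on all variables, and let $Y\subseteq R(s)\subseteq Y\cup Z$ for all $s\in Z$. If $\Sigma(\{v\})\subseteq\Sigma(Y)$ for some $v\in Z$, then the points of $Z$ agree on $t$.
\end{itemize}
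This follows by induction on subformulas. Suppose that $\Box\psi$ is a subformula of $t$ and that $\psi$ is constant on $Z$. If $\psi$ fails on $Z$, then it fails at $v$, and hence somewhere in $Y$. So at each point of $Z$, the formula $\Box\psi$ holds iff $\psi$ holds throughout $Y$. Note that the variables are constant on $T(v)$ for every irreflexive $v$.

Call an irreflexive node $v$ {\em active} if $[t]$ meets $T(v)$ and misses $Y_v$. For an active $v$ we have $\Sigma(\{v\})\not\subseteq\Sigma(Y_v)$. Otherwise $t$ would hold at $v$, by~(\ref{eq.tree}) and $(\dagger)$ with $Z=T(v)$, and hence somewhere in $Y_v$.

Choose an active $v\in T(u)$ for which $\Sigma(Y_v)$ is maximal. By the previous paragraph and~(\ref{eq.tree}), no other node of $T(v)$ is active. If $v\in[t]$, then $v$ is the required top. Suppose instead that $v\notin[t]$. We show that $[t]$ misses $T(v)$, which is a contradiction.

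Let $e_0$ be the copy of $e$ in $G_v$, and put $e_{n+1}=e_n^*$. The set $[t]$ misses $Y_{e_0}=Y_v\cup\{v\}$. If it misses $Y_{e_n}$, then it misses $T(e_n^-)$, because $e_n^-$ is not active, and so it misses $Y_{e_{n+1}}$. Thus it misses every $T(e_n^-)$. The sets $\Sigma(Y_{e_n})$ increase within the finite set $\Sigma$, and $e_n^-\in Y_{e_{n+1}}$. So $\Sigma(\{e_n^-\})\subseteq\Sigma(Y_{e_n})$ for some $n$. By $(\dagger)$ with $Z=\{e_n,e_n^-\}$, the formula $t$ fails at this $e_n$. Being balanced, it fails at every $e_n$. Hence $[t]$ misses $T(e_0)$.

The other points $s$ of $G_v$ are irreflexive, and each has finitely many successors in $G_v$. By induction on the number of these successors, $[t]$ misses $Y_s$, and therefore misses $T(s)$, as $s$ is not active. This exhausts $T(v)$.
\end{proof}

\begin{proposition}\label{prop.kd4}
With these $D$ and $Q$, if $M$ does not halt, then $\Phi_M\cup\{W\}$ does not define $\Box$ in ${\bf KD4}$.
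\end{proposition}

\begin{proof}
The formula $\Diamond p$ holds at $g_0^*$ and fails at $g_0$. So it suffices to show by induction that every formula of $\La(\Phi_M\cup\{W\})$ is balanced. The cases of variables and Boolean connectives are clear.

Whatever the value of the parameter, a point satisfying some $D\psi$ also satisfies $\Diamond p$, by transitivity. So at a reflexive point $D\psi$ implies $DD\psi$, and $\chi_i$ implies $D\chi_i$. Hence all instances of $\alpha_i$ and $\sigma_i$ fail at reflexive points, as do all instances of $W$.

It remains to consider $\delta(t,t_1,t_2)$ with $t$ balanced. Evaluate $\delta(p,x,y)$ with $P=[t]$, $[t_1]$ and $[t_2]$ as the values of $p,x,y$. Let $g$ be a reflexive node, and recall that
$$R(g)=Y_g\cup\{g\},\qquad R(g^*)=Y_g\cup T(g^-)\cup\{g^*\}.$$

First suppose that $P$ meets $Y_g$. Then $g$ and $g^*$ agree on $p$ and both satisfy $\Diamond p$. Every point of $T(g^-)$ sees all of $Y_g$, so $T(g^-)$ contains no top of $P$. By Lemma~\ref{lem.copies}, the formulas $\kappa_q$ fail on $T(g^-)\cup\{g,g^*\}$ for all values of $x$ and $y$. Hence $g$ and $g^*$ agree on all the $H$-formulas in $\gamma$, and so on $\delta$.

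Now suppose that $P$ misses $Y_g$. Then $p\lra\Diamond p$ holds at $g$, so $\delta$ fails there. If $P$ also misses $T(g^-)$, then $\delta$ fails at $g^*$ for the same reason. Otherwise $T(g^-)$ contains a top of $P$, by Lemma~\ref{lem.tops}. For each top $u\in T(g^-)$, the point $g^*$ sees all of $G_u$. It sees no other top, and hence no point of $G_u$ for any other top $u$. By Lemma~\ref{lem.copies}, the $H$-formulas are therefore evaluated at $g^*$ exactly as in Lemma~\ref{lem.run}, for the nonempty family of valuations induced on these copies of $G$. So $\gamma$ holds at $g^*$, and $\delta$ fails there as well.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm.undecidable}
Let ${\bf L}$ be a logic contained in ${\bf KD4}$ or in ${\bf KTB}$. Then the halting problem reduces to $\Def({\bf L})$. It is undecidable whether a given operator defines $\Box$ in ${\bf L}$, and it is undecidable whether it does so together with $W$.
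\end{theorem}

\begin{proof}
Choose $D$ and $Q$ as for Prop.~\ref{prop.kd4} or Prop.~\ref{prop.ktb}, respectively, and merge $\Phi_M$ into one operator. If $M$ halts, this operator defines $\Box$ in ${\bf L}$ by Lemma~\ref{lem.halts}. If not, it fails to do so even together with $W$.
\end{proof}

In particular, the theorem applies to each class of neighborhood models considered in~\cite[Sec.~3]{Fan}. When ${\bf L}$ is itself decidable, it also follows that no computable function of $\Phi$ bounds the length of a shortest definition of $\Box$. Otherwise we could try all candidates up to that bound.

\section{Seven tests and their applications}\label{sec.s4}

Throughout this section, ${\bf L}$ is a normal extension of ${\bf S4}$, and frames are reflexive transitive Kripke frames.

\begin{definition}[Tests]
Each of the models $\mathcal{T}_1,\dots,\mathcal{T}_7$ consists of a root cluster, an upper part that the root cluster sees, and an additional isolated point $o$ at which $p$ is false. The table shows each point by the literal it satisfies.
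\[
\begin{array}{|c|l|l|}
\hline
\text{Model}&\text{Root cluster}&\text{Upper part}\\
\hline
\mathcal{T}_1&\{\neg p\}&\text{one point }p\\
\mathcal{T}_2&\{\neg p\}&\text{two incomparable points }p\text{ and }\neg p\\
\mathcal{T}_3&\{\neg p\}&\text{a two-point chain, with }p\text{ seeing }\neg p\\
\mathcal{T}_4&\{p,\neg p\}&\text{empty}\\
\mathcal{T}_5&\{p,\neg p\}&\text{one point }\neg p\\
\mathcal{T}_6&\{p,\neg p\}&\text{two incomparable points }p\text{ and }\neg p\\
\mathcal{T}_7&\{p,\neg p\}&\text{a two-point chain, with }p\text{ seeing }\neg p\\
\hline
\end{array}
\]
A set $\Phi$ {\em passes} a model if some simple instance of $\Phi$ distinguishes two of its points that agree on $p$. It {\em passes the tests for ${\bf L}$} if it passes every $\mathcal{T}_j$ whose frame validates ${\bf L}$.
\end{definition}

We show that the tests are sufficient, first on each finite frame and then uniformly.

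\subsection{Finite frames}

Call a formula $t(p)\in\La(\Phi)$ {\em null} if it is false at $o$. Null formulas are closed under disjunction, under composition, and under conjunction with arbitrary formulas of $\La(\Phi)$ in $p$. A point that sees no $p$-point is modally equivalent to $o$. Hence $t(Z)\subseteq\Diamond Z$ for every null $t$ and every set $Z$ in any frame.

\begin{lemma}\label{lem.finite}
Suppose that $\Phi$ passes the tests for ${\bf L}$. For every finite ${\bf L}$-frame and every set $Z$ of its points, there is a null $t$ with $t(Z)=\Diamond Z$.
\end{lemma}

\begin{proof}
Call $(\F,Z,w)$ {\em bad} if $\F$ is a finite ${\bf L}$-frame, $w\in\Diamond Z$, and $w\notin t(Z)$ for all null $t$. Since we can take disjunctions, it suffices to show that there is no bad triple. Otherwise choose one in which $\F=\lr{S,R}$ has as few points as possible. Then $w$ generates $\F$.

Let $I=\{t(Z)\mid t\text{ null}\}$. For every nonempty $X\in I$, the triple $(\F,X,w)$ is also bad. So no two points are modally equivalent when $p$ has the value $X$, since identifying equivalent points would give a smaller bad triple.

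Let $Y$ be the set of points outside the cluster of $w$. Each of them generates a smaller frame. So for every $U\subseteq S$ there is a null $t_U$ with $t_U(U)\cap Y=\Diamond U\cap Y$. Put $U^+=U\cup t_U(U)$. Call a set $X$ {\em closed} if $\Diamond X\cap Y\subseteq X$. Every $U^+$ is closed, and intersections of closed sets are closed.

The set $Z^+$ is a nonempty closed member of $I$. Choose a minimal such set $X$. Then $X\cap(S\setminus X)^+$ is a closed member of $I$, so it is $\emptyset$ or $X$. Hence either no point of $X\cap Y$ sees a point outside $X$, or all of them do. Moreover, no point of $Y\setminus X$ sees a point of $X$. Give $p$ the value $X$. It follows that any two points of $Y$ that agree on $p$ are bisimilar. The same holds within the cluster of $w$. Therefore $X\cap Y$ and $Y\setminus X$ have at most one point each, and the cluster of $w$ consists of $w\notin X$ and at most one point of $X$.

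In particular, all subsets of $X$ are closed, and $\Diamond X\setminus\{w\}=X$. For a null $t$, the set $t(X)$ is thus a closed member of $I$ included in $X$. So it is $\emptyset$ or $X$. Every simple instance of $\Phi$ is null or has a null negation. Hence $\Phi$ does not pass the model obtained by adding the isolated point $o$. The frame of this model validates ${\bf L}$.

Since $X\neq\emptyset$, the model is either one of $\mathcal{T}_1,\dots,\mathcal{T}_7$, or it has a two-point root cluster below a single $p$-point. In the latter case, drop $o$ and interchange $p$ and $\neg p$. We obtain $\mathcal{T}_5$ without its isolated point, and $\Phi$ does not pass this model either. That isolated point is equivalent to the upper point of $\mathcal{T}_5$, so $\Phi$ does not pass $\mathcal{T}_5$. Each case contradicts the hypothesis.
\end{proof}

\subsection{A uniform definition}

The formula given by Lemma~\ref{lem.finite} depends on the frame. To obtain a single formula, we use the canonical model. The {\em depth} of a point $s$, written $\mathrm{dp}(s)$, is the supremum of the numbers $n$ for which there is a chain $s=s_1Rs_2R\cdots Rs_n$ of points from distinct clusters. We need the following standard description of finitely generated transitive models; see~\cite{Fine} and~\cite[Sec.~8.6]{CZ}.

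\begin{fact}\label{fact.canonical}
Let ${\bf L}$ be consistent, let $\M^c$ be its canonical model for the formulas in $p$, and let $k\geq1$. Then $\M^c$ has finitely many points of depth at most $k$, and each set of such points is defined by a formula. Every point of depth at least $k$, possibly infinite, sees a point of depth exactly $k$.
\end{fact}

\begin{theorem}\label{thm.s4}
Let ${\bf L}$ be a normal extension of ${\bf S4}$. A set $\Phi$ of operators defines $\Box$ in ${\bf L}$ iff it passes the tests for ${\bf L}$.
\end{theorem}

\begin{proof}
If $\Phi$ does not pass $\mathcal{T}_j$, then the extensions of $\bot,p,\neg p,\top$ in $\mathcal{T}_j$ form a $\Phi$-algebra. This algebra does not contain the extension of $\Diamond p$, which separates $o$ from the $\neg p$-point of the root cluster. So the tests are necessary by Fact~\ref{fact.algebra}.

Conversely, let $\Phi$ pass the tests. We may assume that ${\bf L}$ is consistent and, keeping one operator for each test, that $\Phi$ is finite. Let $m\geq2$ bound the modal depth of its members, and put $k=m+1$. In $\M^c=\lr{S,R,V}$, let $S_j$ be the set of points of depth $j$, and let $S_{\leq j}=S_1\cup\dots\cup S_j$. Let $A$ be the $\Phi$-algebra generated by $V(p)$. It suffices to show that $\Diamond V(p)\in A$.

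By Fact~\ref{fact.canonical}, $S_{\leq k}$ is a finite generated subframe all of whose subsets are definable. So it is an ${\bf L}$-frame. The traces on $S_{\leq k}$ of the members of $A$ form a $\Phi$-algebra, which is closed under $\Diamond$ by Lemma~\ref{lem.finite}. It contains the trace of $V(p)$, and hence that of every definable set. Thus
\begin{equation}\label{eq.trace}
\text{every subset of $S_{\leq k}$ has the form $U\cap S_{\leq k}$ with $U\in A$.}
\end{equation}
If $S=S_{\leq k}$, we are done. So assume otherwise; then $S_1,\dots,S_k$ are nonempty.

By~(\ref{eq.trace}), choose $U\in A$ such that, for $j\leq k$, it includes $S_j$ when $j$ is odd and misses $S_j$ when $j$ is even. We have no control over $U$ at greater depth, but the following claim makes this harmless. Let $U(s)\in\{0,1\}$ record whether $s\in U$, and put
$$f_d(s)=\bigl(\min(\mathrm{dp}(s),d+1),\,U(s)\bigr).$$

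{\em Claim.} If $\psi(p)$ has modal depth at most $d\leq m$, then whether $s\in\psi(U)$ depends only on $f_d(s)$.

This is clear for $d=0$. For the step from $d$ to $d+1\leq m$, it is enough to show that the set $f_d[R(s)]$ depends only on $\min(\mathrm{dp}(s),d+2)$. Note that $d+2\leq k$. If $\mathrm{dp}(s)=j\leq d+1$, this set is $\{(l,l\bmod2)\mid1\leq l\leq j\}$. If $\mathrm{dp}(s)\geq d+2$, then $s$ sees points of each of the depths $1,\dots,d+2$. The set then contains $(l,l\bmod2)$ for $1\leq l\leq d$, and both $(d+1,0)$ and $(d+1,1)$. So it is the whole range of $f_d$. This proves the claim.

Let $B=\{\emptyset,U,S\setminus U,S\}$. The traces of these sets on $S_{\leq3}$ are not closed under $\Diamond$: the set $\Diamond(S\setminus U)$ misses $S_1$ and includes $S_3$, although both are included in $U$. By Lemma~\ref{lem.finite}, $B$ is not a $\Phi$-algebra. So some operator of $\Phi$, applied to members of $B$, yields a set $Z\in A\setminus B$.

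By the claim, $Z$ agrees with some $Z'\in B$ on the points of depth greater than $m$. Again by the claim, the symmetric difference of $Z$ and $Z'$ is a union of some of the sets $S_1,\dots,S_m$. It is nonempty and belongs to $A$. Intersecting it with a set supplied by~(\ref{eq.trace}), we obtain $S_j\in A$ for some $j\leq m$.

Now collapse each of the sets $\{s\mid\mathrm{dp}(s)<j\}$, $S_j$ and $\{s\mid\mathrm{dp}(s)>j\}$ to a point, omitting the first if it is empty. By Fact~\ref{fact.canonical}, this is a p-morphism onto a chain with two or three points. The chain is also an image of $S_{\leq k}$, so it is an ${\bf L}$-frame. Apply Lemma~\ref{lem.finite} to the image of $S_j$ in this chain, and pull the result back. This gives $\Diamond S_j\in A$, and hence $S_{\leq j}=S_j\cup(S\setminus\Diamond S_j)\in A$. By~(\ref{eq.trace}), every subset of $S_1$ now belongs to $A$.

Finally, all points at which $\Diamond p$ fails are modally equivalent to $o$, and so are their successors. In the canonical model there is therefore at most one such point, and it has depth $1$. So $S\setminus\Diamond V(p)\subseteq S_1$, and $\Diamond V(p)\in A$.
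\end{proof}

\subsection{Applications}

Whether $\Phi$ passes a given test is a finite check. For a fixed logic, we only need to know which of the seven frames validate it.

\begin{corollary}\label{coro.s4}
$\Def({\bf L})$ is decidable for every normal extension ${\bf L}$ of ${\bf S4}$, even if ${\bf L}$ is undecidable. For finitely axiomatized extensions, one algorithm decides it from the axioms and $\Phi$.
\end{corollary}

Since ${\bf S4}$ is the logic of topological interior~\cite{MT}, Thm.~\ref{thm.s4} also has a topological reading. Take any family of operations built from interior and the Boolean operations. Interior can be expressed through this family and the Boolean operations, by a single term for all spaces, iff the family passes all seven tests.

We can also classify the normal logics axiomatized by subsets of $\{D,T,B,4,5\}$.

\begin{corollary}
For the fifteen logics of the modal cube, the status of the problem is as follows.
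\[
\begin{array}{|l|l|}
\hline
{\bf L}&\Def({\bf L})\\
\hline
{\bf K},\ {\bf KD},\ {\bf KT},\ {\bf KB},\ {\bf KDB},\ {\bf KTB},\ {\bf K4},\ {\bf KD4}&\text{undecidable}\\
{\bf S4},\ {\bf K5},\ {\bf KD5},\ {\bf K45},\ {\bf KD45},\ {\bf KB5},\ {\bf S5}&\text{decidable}\\
\hline
\end{array}
\]
\end{corollary}

\begin{proof}
Each logic in the first row is contained in ${\bf KTB}$ or in ${\bf KD4}$, so Thm.~\ref{thm.undecidable} applies. For ${\bf S4}$, use Coro.~\ref{coro.s4}. The other six logics extend ${\bf K5}$ and are therefore locally tabular~\cite{NT}. For them the familiar argument applies: in the finite Lindenbaum algebra on one variable, compute the closure of $p$ under $\Phi$ and the Boolean operations, and check whether it contains $\Box p$.
\end{proof}

\section{Conclusion and Future work}\label{sec.conclusion}

Starting from the fact that unknown truths and false beliefs jointly determine $\Box$, we asked which operators do so in general. There is no effective answer for any logic contained in ${\bf KD4}$ or in ${\bf KTB}$, and hence none for the basic classes of neighborhood models. For those classes, undecidability begins exactly at modal depth two. For normal extensions of ${\bf S4}$, seven small models give the complete answer.

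Several questions remain. Our proof for ${\bf S4}$ uses the Boolean connectives throughout, so it does not settle functional completeness in ${\bf S4}$ when these connectives must themselves be defined. The result for a single unary operator was proved only for normal logics contained in ${\bf K4}$, and we do not know whether it holds for ${\bf E}$ or ${\bf KT}$. Finally, neither of our main theorems covers the provability logic ${\bf GL}$.

\end{document}
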